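# Differential Inclusions for Constrained and Nonconvex ADMM Variants: Continuous Limits and the Exact Proximal Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan, Zhou, Li and Sun (2019) derived a differential inclusion as the large-penalty limit of linearized, gradient-based and generalized ADMM on convex problems. We prove this limit for two nonconvex classes in which both terms may be nonsmooth and both may carry constraints.

For feasible problems with closed weakly convex terms, no constraint qualification is needed. Consider linearized ADMM with relaxation $\alpha\in(0,2)$, penalty $\rho$ and proximal weight $c\rho$, started at a feasible point with zero multiplier. The limit holds throughout this class if and only if $c\ge\frac{2+\alpha}{4}\|A\|^2$.

Strictly above this threshold, and from the same starts, we also allow nonconvex constraint sets of positive reach, added to finite weakly convex terms. A linear error bound then gives an error $O(\rho^{-1/4})$ on bounded time intervals, without transversality. A Hölder error bound of exponent $1/2$ does not suffice.

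## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^d}\ F(x):=\ell(x)+f(x)+g(Ax),\tag{1}$$

where $A\in\mathbb R^{m\times d}$, the function $\ell$ has a Lipschitz gradient, and $f,g$ may take the value $+\infty$. Fix $\alpha\in(0,2)$ and a symmetric, possibly indefinite matrix $G$ with $H:=G+A^TA\succ0$. The alternating direction method of multipliers (ADMM) updates $\omega_k=(x_k,z_k,u_k)$ by

$$\begin{aligned}
x_{k+1}&\in\arg\min_x\Big\{f(x)+\langle\nabla\ell(x_k),x\rangle+\tfrac\rho2\|Ax-z_k+u_k\|^2+\tfrac\rho2\|x-x_k\|_G^2\Big\},\\
z_{k+1}&\in\arg\min_z\Big\{g(z)+\tfrac\rho2\|\alpha Ax_{k+1}+(1-\alpha)z_k-z+u_k\|^2\Big\},\\
u_{k+1}&=u_k+\alpha Ax_{k+1}+(1-\alpha)z_k-z_{k+1}.
\end{aligned}\tag{2}$$

This scheme contains three standard variants:

- **Linearized ADMM:** $\ell=0$ and $G=cI-A^TA$.
- **Gradient-based ADMM:** $f=0$ and $G=cI-A^TA$.
- **Generalized ADMM** (Eckstein & Bertsekas, 1992): $\ell=0$ and $G=0$, with $A$ of full column rank.

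For convex problems, Theorems 5, 6 and 9 of Yuan et al. (2019) identify their limits as $\rho\to\infty$, on the time scale $t=k/\rho$, as

$$0\in M\dot X(t)+\partial F(X(t)),\qquad M:=G+\tfrac1\alpha A^TA.\tag{3}$$

Their derivation takes limits in the optimality conditions. It presumes that the iterates follow a curve and that $u_k\in\rho^{-1}\partial g(z_k)$ tends to zero. With constraints, both properties can fail. The deciding matrix turns out to be

$$Q:=G+\tfrac{2-\alpha}{4}A^TA.\tag{4}$$

When $G=cI-A^TA$, the condition $Q\succeq0$ reads $c\ge\frac{2+\alpha}4\|A\|^2$.

### 1.1. Contributions

1. For feasible problems with closed weakly convex terms and $Q\succeq0$, we prove convergence to (3) from every feasible start with zero multiplier. Neither a minimizer nor a Lagrange multiplier has to exist. If $Q\succ0$, any start is allowed after an initial layer, in general along subsequences (Theorem 2).
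2. Both conditions on $Q$ are necessary for this class, for every $A$ and $\alpha$ (Theorem 3).
3. For $Q\succ0$ and a feasible start with zero multiplier, we extend the limit to nonconvex constraint sets of positive reach that satisfy a linear error bound (Theorem 6). Neither the error bound nor the condition on the start can be dropped (Theorem 8).

### 1.2. Related Work

**Continuous limits.** Following Su et al. (2016), França et al. (2018a) modeled smooth ADMM by a differential equation. França et al. (2018b) treated nonsmooth convex terms by formal expansions, assuming full column rank and $0\in\operatorname{int}(\operatorname{dom}g-A\operatorname{dom}f)$. Guo et al. (2023) gave an expressly informal derivation for nonconvex problems with one smooth term, one locally Lipschitz term and surjective $A$.

**Product formulas.** Lions & Mercier (1979) proved a product formula for Douglas–Rachford splitting when the sum of the two operators is maximal monotone. Kato & Masuda (1978) proved the Trotter formula for convex functions without a qualification. Theorem 2(a) is an analogue of the latter for ADMM, where a multiplier must also be controlled.

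**Fixed penalty.** The constant $(2+\alpha)/4$ comes from the work of He et al. (2020a) on the indefinite proximal augmented Lagrangian method. He et al. (2020b) obtained $3/4$ for linearized ADMM. The instability used in Theorem 3 is essentially theirs, and our energy $V_k$ is of the type used in that literature. The nonconvex convergence theories of Li & Pong (2015) and Wang et al. (2019) need a smooth block. Our proof of Theorem 6 instead minimizes the energy over its reference point, a device related to the Moreau envelope argument of Davis & Drusvyatskiy (2019).

### 1.3. Notation

We write $\|x\|_G^2=x^TGx$ even when $G$ is indefinite. The symbol $\partial$ denotes the Fréchet subdifferential, $\iota_C$ is the indicator of $C$, and $N_C=\partial\iota_C$. A function $\psi$ is *weakly convex* if $\psi+\kappa\|\cdot\|^2$ is convex for some $\kappa\ge0$.

Both $M$ and $H$ equal $Q$ plus a positive multiple of $A^TA$. Hence $Q\succeq0$ implies $M\succ0$.

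## 2. Continuous Limit with Weakly Convex Terms

### 2.1. Main Results

**Assumption 1.** The functions $f$ and $g$ are proper, lower semicontinuous and weakly convex, and $\operatorname{dom}F\ne\emptyset$.

Define the cone

$$\mathcal U=\{u:\ \langle u,Ax-z\rangle\ge0\ \text{ for all }x\in\operatorname{dom}f,\ z\in\operatorname{dom}g\}.$$

It contains $0$, and it equals $\{0\}$ under the qualification of França et al. (2018b). The *feasibility iteration* is (2) with $\ell=0$ and with $f,g$ replaced by the indicators of $\overline{\operatorname{dom}f}$ and $\overline{\operatorname{dom}g}$. It does not depend on $\rho$.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) Let $Q\succeq0$. Suppose that $\omega_0\to(\bar x,A\bar x,\bar u)$ as $\rho\to\infty$, where $\bar x\in\overline{\operatorname{dom}F}$ and $\bar u\in\mathcal U$. Let $X$ solve (3) with $X(0)=\bar x$. Then*

$$\omega_{\lfloor\rho t\rfloor}\longrightarrow\big(X(t),AX(t),\bar u\big)\tag{5}$$

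*uniformly on bounded subsets of $[0,\infty)$.*

*(b) Let $Q\succ0$ and fix any $\omega_0$. Every sequence $\rho\to\infty$ has a subsequence along which (5) holds uniformly on compact subsets of $(0,\infty)$, for some $\bar x\in\overline{\operatorname{dom}F}$ and $\bar u\in\mathcal U$. Suppose in addition that*

$$\overline{\operatorname{dom}F}=\overline{\operatorname{dom}f}\cap A^{-1}\big(\overline{\operatorname{dom}g}\big),\tag{6}$$

*as is the case for closed domains. Then no subsequence is needed, and $(\bar x,A\bar x,\bar u)$ is the limit of the feasibility iteration started at $\omega_0$.*

*Both parts remain true if (2) uses matrices $G_\rho\to G$ with $G_\rho+\frac{2-\alpha}4A^TA\succeq0$.*

**Theorem 3.** *Let $\ell=0$ and $g=\iota_{\{0\}}$.*

*(a) If $Q\not\succeq0$, there is a linear $f$ such that $0$ minimizes $F$, yet the iterates from $\omega_0=0$ satisfy $\|x_{\lfloor\rho t\rfloor}\|\to\infty$ for every $t>0$.*

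*(b) If $Q\succeq0$ is singular and $f=0$, there is a start for which $x_k=(-1)^kx_0\neq0$ for all $k$ and $\rho$.*

A linear term may be placed in $\ell$ instead of $f$, so Theorem 3 also covers gradient-based ADMM. The threshold is exact for the whole class, although a particular problem may tolerate a smaller weight.

**Remark 4.** Yuan et al. reach (3) through the inclusion with $\partial f(X)+A^T\partial g(AX)$ in place of $\partial F(X)$. Under Assumption 1 that inclusion may have no solution. For example, let $A=I$, let $f$ and $g$ be the indicators of two externally tangent discs, and add to $f$ a linear function that is nonconstant along their common tangent. The only feasible curve is constant, but $0\notin\partial f+\partial g$ at the contact point. Theorem 2 still applies.

## 3. Continuous Limit with Nonconvex Constraints

### 3.1. Main Results

A closed set $C$ has *positive reach* (Federer, 1959) if, for some $\kappa>0$,

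$$\langle n,x'-x\rangle\le\kappa\|n\|\,\|x'-x\|^2\qquad(x,x'\in C,\ n\in N_C(x)).\tag{7}$$

Examples are closed convex sets, compact $C^2$ submanifolds, and graphs of functions with a Lipschitz gradient.

**Assumption 5.** We have $f=f_0+\iota_C$ and $g=g_0+\iota_D$, where $f_0,g_0$ are finite and weakly convex and $C,D$ have positive reach. The set $S=C\cap A^{-1}D$ is nonempty. For every $R$ there is $K_R$ such that

$$\operatorname{dist}(x,S)\le K_R\|Ax-z\|\qquad(x\in C,\ z\in D,\ \|x\|,\|z\|\le R).\tag{8}$$

**Theorem 6.** *Let Assumption 5 hold, let $Q\succ0$, and let $\omega_0=(x_0,Ax_0,0)$ with $x_0\in S$. Then (3) has a unique locally Lipschitz solution $X$ on $[0,\infty)$ with $X(0)=x_0$. For every $T$ there is $K_T$ such that, for all large $\rho$ and any choice of minimizers in (2),*

$$\max_{k\le\rho T}\Big(\|x_k-X(k/\rho)\|+\|z_k-AX(k/\rho)\|+\|u_k\|\Big)\le K_T\,\rho^{-1/4}.$$

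**Remark 7.** Condition (8) does not require transversality. In consensus optimization over a compact $C^2$ manifold $\mathcal M$, take $C=\mathbb R^d$, $D=\mathcal M^N$ and $Ax=(x,\dots,x)$. Then (8) holds with $K_R=1$. For $N\ge2$, however, the normal vectors $(n,-n,0,\dots,0)$ lie in $\ker A^T$.

**Theorem 8.** *The conclusion of Theorem 6 can fail under either of the following changes.*

*(a) The right side of (8) is replaced by $K_R\|Ax-z\|^{1/2}$. Convergence then fails in an example where $S$ is a line and $F$ is linear on $S$.*

*(b) A fixed multiplier $u_0\ne0$ is allowed, however small. The iterates $x_{\lfloor\rho t\rfloor}$ can then converge to a curve that does not solve (3).*

## 4. Conclusion

For weakly convex terms, the sign of $Q$ decides whether (3) describes ADMM on every feasible problem, and no qualification is needed. For nonconvex constraints, the way the sets intersect matters as well.

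We do not know whether the exponent $1/4$ is optimal. In the setting of Section 3, singular $Q$ and Hölder exponents between $1/2$ and $1$ also remain open. Accelerated variants are not treated here.

## A. Preliminaries on the Inclusion and the Discrete Energy

Put $h=1/\rho$, $\varphi=\ell+f$ and $\beta=1-\alpha/2$. We always take $h$ small. The letters $K$ and $\mu$ denote positive constants, independent of $h$ and $k$, that may change from line to line. Under either assumption, $f,\varphi,g$ and $F$ are bounded below by $-K(1+\|\cdot\|^2)$, so the minimizers in (2) exist.

### A.1. Solutions and Proximal Points

We use the classical theory of Lipschitz perturbations of convex subdifferentials (Brezis, 1973, Chapter III). Under Assumption 1, with $M\succ0$, it gives the following facts.

- Each $\bar x\in\overline{\operatorname{dom}F}$ is the initial value of a unique continuous curve that is locally absolutely continuous on $(0,\infty)$ and satisfies (3) almost everywhere.
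- Any two such solutions obey $\|X(t)-Y(t)\|_M\le e^{Kt}\|X(0)-Y(0)\|_M$.
- If $Y(0)\in\operatorname{dom}\partial F$, then $Y$ is Lipschitz on bounded intervals and $F\circ Y$ is nonincreasing.
- The set $\operatorname{dom}\partial F$ is dense in $\operatorname{dom}F$.

**Lemma 9.** *Let $\psi$ be proper and lower semicontinuous with a quadratic minorant. Let $B\succ0$, and let $x$ minimize $h\psi+\frac12\|\cdot-\xi\|_B^2$.*

*(i) If $\operatorname{dom}\psi$ is convex, $h\to0$, $\xi\to\bar\xi$ and $B\to\bar B\succ0$, then $x$ tends to the $\bar B$-projection of $\bar\xi$ onto $\overline{\operatorname{dom}\psi}$.*

*(ii) If $\psi$ is Lipschitz on bounded subsets of its domain, then $\|x-q\|\le K(\|\xi-q\|+h)$ for $\xi$ and $q\in\operatorname{dom}\psi$ in a bounded set.*

*Proof.* For every $q\in\operatorname{dom}\psi$,
$$\|x-\xi\|_B^2\le\|q-\xi\|_B^2+2h(\psi(q)-\psi(x)).$$
The minorant shows that $x$ stays bounded. In (i), every cluster point of $x$ is therefore a nearest point. In (ii), the inequality rearranges to $\|x-q\|_B^2\le K(\|\xi-q\|+h)\|x-q\|$. ∎

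The $z$-update has this form with $B=I$. The $x$-update has it with $B=H$ and $H\xi=Gx_k+A^T(z_k-u_k)-h\nabla\ell(x_k)$.

### A.2. The Energy Identity

Set
$$w_k=z_k+u_k,\quad r_k=Ax_{k+1}-z_k,\quad\delta_k=x_{k+1}-x_k,\quad a_k=-G\delta_k-A^T(r_k+u_k).$$
The updates and their optimality conditions give
$$w_{k+1}=w_k+\alpha r_k,\qquad a_k\in h\partial f(x_{k+1})+h\nabla\ell(x_k),\qquad u_{k+1}\in h\partial g(z_{k+1}).\tag{9}$$

For $k\ge2$ and $y\in\operatorname{dom}F$, define
$$\begin{aligned}
V_k(y)&=\|x_k-y\|_G^2+\tfrac1\alpha\|w_k-Ay\|^2+\beta\|r_{k-1}\|^2,\\
P_k(y)&=\|x_k-y\|_G^2+\tfrac1\alpha\|z_k-Ay\|^2+\beta\|r_{k-1}\|^2,\\
b_k^f(y)&=\langle a_k,x_{k+1}-y\rangle-h\big(\varphi(x_{k+1})-\varphi(y)\big),\\
b_k^g(y)&=\langle u_k,z_k-Ay\rangle-h\big(g(z_k)-g(Ay)\big),\\
R_k&=\|\delta_k\|_G^2+\beta\|r_k\|^2+\beta\|r_{k-1}\|^2,\\
\Delta_k^2&=\|\delta_k\|^2+\|r_k\|^2+\|r_{k-1}\|^2.
\end{aligned}$$
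Thus $V_k$ is quadratic in $y$ with Hessian $2M$, and
$$V_k(y)=P_k(y)+\tfrac1\alpha\|u_k\|^2+\tfrac2\alpha\langle u_k,z_k-Ay\rangle.\tag{10}$$

**Lemma 10.** *We have*
$$V_{k+1}(y)-V_k(y)=-R_k-2b_k^f(y)-2b_k^g(y)-2h\big(\varphi(x_{k+1})+g(z_k)-F(y)\big).\tag{11}$$
*Suppose that $Q\succeq0$ and*
$$\langle u_k-u_{k-1},z_k-z_{k-1}\rangle\ge-\beta\|z_k-z_{k-1}\|^2.\tag{12}$$
*Then $R_k\ge0$ and $P_k(y)\ge\mu(\|x_k-y\|^2+\|z_k-Ay\|^2)$. If moreover $Q\succ0$, then $R_k\ge\mu\Delta_k^2$.*

*Proof.* By the definition of $a_k$,
$$\langle a_k,x_{k+1}-y\rangle+\langle u_k,z_k-Ay\rangle=-\langle G\delta_k,x_{k+1}-y\rangle-\langle r_k,w_k-Ay\rangle-\|r_k\|^2.$$
The first two terms of $V_k$ change by $2\langle G\delta_k,x_{k+1}-y\rangle-\|\delta_k\|_G^2$ and by $2\langle r_k,w_k-Ay\rangle+\alpha\|r_k\|^2$. Together these give (11).

Let $\zeta=z_k-z_{k-1}$. Since $u_k-u_{k-1}=\alpha r_{k-1}-\zeta$, condition (12) says that $2\langle r_{k-1},\zeta\rangle\ge\|\zeta\|^2$. Hence
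$$\|Ax_k-z_k\|=\|r_{k-1}-\zeta\|\le\|r_{k-1}\|.$$
It follows that $\|A\delta_k\|^2\le2\|r_k\|^2+2\|r_{k-1}\|^2$. Since $G=Q-\frac\beta2A^TA$, we get $R_k\ge\|\delta_k\|_Q^2\ge0$. If $Q\succ0$, choose $\mu\le\beta/2$ with $Q\succeq\mu(I+A^TA)$. The same estimate then gives $R_k\ge\mu\Delta_k^2$.

Finally let $Z=\|z_k-Ay\|$. Then $\|A(x_k-y)\|^2\le3Z^2+\frac32\|r_{k-1}\|^2$. As $\alpha\beta\le\frac12$,
$$P_k(y)\ge\|x_k-y\|_Q^2+\tfrac1{4\alpha}Z^2+\tfrac\beta4\|r_{k-1}\|^2.$$
The right side also controls $\|A(x_k-y)\|^2$, and therefore $\|x_k-y\|_H^2$. ∎

## B. Proofs of the Theorems on Weakly Convex Terms

Sections B.1 and B.2 prove Theorems 2 and 3.

### B.1. Proof of Theorem 2

Weak convexity of $g$ and (9) give (12) for $k\ge2$. If $G_\rho\to G$, use $G_\rho$ in all discrete quantities. The constants below are then uniform in $\rho$.

By Lemma 9(i), if $\omega_0$ converges as $h\to0$, then each fixed iterate converges to the corresponding iterate of the feasibility iteration. By (9), the fixed points of that iteration are the triples $(x,Ax,u)$ with
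$$x\in\overline{\operatorname{dom}f},\quad Ax\in\overline{\operatorname{dom}g},\quad -A^Tu\in N_{\overline{\operatorname{dom}f}}(x),\quad u\in N_{\overline{\operatorname{dom}g}}(Ax).$$
Given the first two conditions, the last two are equivalent to $u\in\mathcal U$.

**(i) Shifting the multiplier.** Fix $\bar u\in\mathcal U$. In the definitions of Section A.2, replace $u_k,w_k,a_k$ by $u_k-\bar u$, $w_k-\bar u$ and $a_k+A^T\bar u$. Lemma 10 and (10) are unaffected. For $y\in\operatorname{dom}F$, the quantities $b^f_k(y)$ and $b^g_k(y)$ increase by $\langle\bar u,Ax_{k+1}-Ay\rangle\ge0$ and $\langle\bar u,Ay-z_k\rangle\ge0$. We use the shifted variables in (ii) and (iii).

**(ii) A priori bounds.** Suppose only that $\omega_0$ converges. Put
$$E_k(y)=\|x_k-y\|^2+\|z_k-Ay\|^2+\|u_k\|^2.$$
Weak convexity, (9) and the Lipschitz continuity of $\nabla\ell$ give
$$b_k^f(y)\ge-Kh\big(E_k(y)+E_{k+1}(y)\big),\qquad b_k^g(y)\ge-KhE_k(y).\tag{13}$$
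Combining the second bound with (10), Lemma 10 and the minorant of $g$ yields
$$V_k(y)\ge\mu E_k(y)-Kh\big(1+\|y\|^2+\max\{g(Ay),0\}\big).\tag{14}$$
In (13) and (14), $K$ and $\mu$ do not depend on $y$.

Fix $y$ and sum (11). By (13), (14) and the minorants,
$$\mu E_j(y)+\sum_{k=2}^{j-1}\Big(R_k+|b_k^g(y)|+h|\varphi(x_{k+1})|+h|g(z_k)|\Big)\le K_y+K_yh\sum_{k=2}^{j}\big(1+E_k(y)\big).$$
By the discrete Gronwall inequality, for every $T$ the states with $kh\le T$ are bounded uniformly in $h$, and
$$\sum_{2\le k\le T/h}\Big(R_k+|b_k^g(y)|+h|\varphi(x_{k+1})|+h|g(z_k)|\Big)\le K_{y,T}.\tag{15}$$

**(iii) Proof of (a).** Let $Y$ solve (3) with $Y(0)=y_0\in\operatorname{dom}\partial F$, and put $Y_k=Y(kh)$. Choose $\kappa$ so that $\varphi+\kappa\|\cdot\|^2$ and $g+\kappa\|\cdot\|^2$ are convex. Define
$$\begin{aligned}
J_j=\sum_{k=2}^{j-1}\Big\{&h\big[F(Y_k)-\varphi(x_{k+1})-g(z_k)-\kappa\|x_{k+1}-Y_k\|^2-\kappa\|z_k-AY_k\|^2\big]\\
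&-\big\langle G(x_{k+1}-Y_k)+\tfrac1\alpha A^T(w_{k+1}-AY_k),\,Y_{k+1}-Y_k\big\rangle\Big\}.
\end{aligned}$$

Apply (11) and (13) with $y=Y_k$, expand $V_{k+1}(Y_{k+1})-V_{k+1}(Y_k)$, and sum. The values $g(AY_k)\le F(y_0)-\varphi(Y_k)$ are bounded above, so (14) gives, for $jh\le T$,
$$\mu E_j(Y_j)\le V_2(Y_2)+2J_j+Kh\sum_{k=2}^jE_k(Y_k)+O(h).\tag{16}$$
Here $K$ and $\mu$ are independent of $y_0$. Since $(\bar x,A\bar x,\bar u)$ is fixed by the feasibility iteration, $V_2(Y_2)\to\|\bar x-y_0\|_M^2$.

We claim that
$$\limsup_{h\to0}\ \max_{jh\le T}J_j\le0.\tag{17}$$

Take any sequence $h\to0$ and indices $j$ with $jh\to t$. Regard the iterates as step functions of time. Along a subsequence they converge weakly in $L^2(0,T+1)$ to some $(\tilde x,\tilde z,\tilde u)$. Shifting an index by one does not change these limits. Since $\alpha r_k=w_{k+1}-w_k$, it follows that $\tilde z=A\tilde x$.

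By (15), for each $y\in\operatorname{dom}F$ the step function $\langle u_k,z_k-Ay\rangle$ has $L^1$ norm $O(h)$. Subtracting two of these shows that $\langle\tilde u,A(y-y')\rangle=0$ almost everywhere, for $y,y'\in\operatorname{dom}F$. The velocity $\dot Y$ lies in the span of finitely many such differences $y-y'$. Hence $\langle\tilde u,A\dot Y\rangle=0$ almost everywhere.

The difference quotients of $Y$ converge strongly in $L^2$, and the Riemann sums of the monotone function $F\circ Y$ converge. Each summand of $J_j$ is at most $O(h)$, so the moving endpoints do not affect an upper bound. Weak lower semicontinuity of convex integral functionals now gives
$$\limsup J_j\le\int_0^t\Big[F(Y)-F(\tilde x)-\kappa\|\tilde x-Y\|^2-\kappa\|A(\tilde x-Y)\|^2-\langle M\dot Y,\tilde x-Y\rangle\Big]ds.$$
The integrand is nonpositive, because $-M\dot Y$ is a subgradient at $Y$ of the convex function $F+\kappa\|\cdot-Y\|^2+\kappa\|A(\cdot-Y)\|^2$. This proves (17).

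Gronwall's inequality applied to (16) gives
$$\limsup_{h\to0}\ \max_{2\le j\le T/h}E_j(Y_j)\le K_T\|\bar x-y_0\|^2,$$
with $K_T$ independent of $y_0$. Let $y_0\to\bar x$. Then $Y\to X$ uniformly on $[0,T]$, and (a) follows.

**(iv) Subsequences in (b).** Use (ii) with $\bar u=0$, and fix $\tau\in(0,1]$. Since $R_k\ge\mu\Delta_k^2$, the bound (15) provides an index $2\le k\le\tau/h$ with
$$\Delta_k^2+h|\varphi(x_{k+1})|+h|g(z_k)|\le Kh/\tau.$$
Along a subsequence, $kh$ converges and $\omega_k\to(x,Ax,u)$. Lower semicontinuity gives $x\in\operatorname{dom}F$.

Also $a_k\to-A^Tu$. The subgradient inequalities from (9) therefore give, in the limit,
$$\langle A^Tu,x'-x\rangle\ge0\quad(x'\in\operatorname{dom}f),\qquad\langle u,z'-Ax\rangle\le0\quad(z'\in\operatorname{dom}g).$$
Thus $u\in\mathcal U$, and (a) applies from index $k$ onward.

A diagonal argument with $\tau\to0$ gives locally uniform convergence on $(0,\infty)$ to $(X,AX,\bar u)$. Here $\bar u\in\mathcal U$ is constant and $X$ solves (3). By (ii), $X$ is bounded near $0$, so $X(t_i)\to\bar x\in\overline{\operatorname{dom}F}$ for some $t_i\downarrow0$. Continuous dependence on the initial value shows that $X$ is the solution starting at $\bar x$.

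**(v) Full convergence in (b).** Apply (i) and Lemma 10 to the feasibility iteration, using any of its fixed points $(y,Ay,\bar u)$. In this case $b_k^f,b_k^g\ge0$, so
$$V_{k+1}(y)\le V_k(y)-\mu\Delta_k^2,\qquad V_k(y)\ge\mu E_k(y).$$
The orbit is therefore bounded and its increments tend to zero. Any cluster point is a fixed point. For that fixed point, $V_k$ tends to zero along a subsequence, and hence along the whole sequence. So the orbit converges to a triple $(\bar x,A\bar x,\bar u)$ with $\bar u\in\mathcal U$. By (6), $\bar x\in\overline{\operatorname{dom}F}$.

Return to (2). If $k_h\to\infty$ slowly enough, then $hk_h\to0$ and $\omega_{k_h}\to(\bar x,A\bar x,\bar u)$. Apply (a) from index $k_h$. ∎

### B.2. Proof of Theorem 3

Let $s$ be the largest eigenvalue of $H^{-1}A^TA$, with eigenvector $e$. Since $Q=H-\frac{2+\alpha}4A^TA$, we have $s>4/(2+\alpha)$ in case (a) and $s=4/(2+\alpha)$ in case (b).

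Take $f(x)=\theta\langle He,x\rangle$. States of the form $(\xi_ke,0,\nu_kAe)$ are preserved by (2), with
$$\xi_{k+1}=\xi_k-s(\xi_k+\nu_k)-\theta h,\qquad\nu_{k+1}=\nu_k+\alpha\xi_{k+1}.$$

For (a), let $\theta=1$. As $He=A^TAe/s$, we have $F=\iota_{\ker A}$. Eliminating $\nu_k$ gives a homogeneous recurrence for $\xi_k$ with characteristic polynomial
$$\chi(\lambda)=\lambda^2-(2-s-\alpha s)\lambda+1-s.$$
Now $\chi(-1)=4-(2+\alpha)s<0<\alpha s=\chi(1)$, so the roots satisfy $\lambda_1<-1<\lambda_2<1$. From $\xi_0=0$ and $\xi_1=-h$ we obtain
$$\xi_k=-h\,\frac{\lambda_1^k-\lambda_2^k}{\lambda_1-\lambda_2}.$$
Its modulus tends to infinity at $k=\lfloor t/h\rfloor$.

For (b), let $\theta=0$. Then $\xi_k=(-1)^k$ and $\nu_k=\frac\alpha2(-1)^k$ solve the recursion. ∎

## C. Proofs of the Theorems on Nonconvex Constraints

### C.1. Proof of Theorem 6

Finite weakly convex functions are Lipschitz on bounded sets. The next lemma gives the inequality that defines primal lower nice functions, whose flows were studied by Marcellin & Thibault (2006).

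**Lemma 11.** *Let Assumption 5 hold, and let $(\psi,\Omega)$ be $(f,C)$, $(g,D)$ or $(F,S)$. For $x,x'$ in a bounded subset of $\Omega$, $t\in[0,1]$ and $p\in\partial\psi(x)$,*
$$\operatorname{dist}\big(x+t(x'-x),\Omega\big)\le Kt\|x'-x\|^2,\tag{18}$$
$$\psi(x')\ge\psi(x)+\langle p,x'-x\rangle-K(1+\|p\|)\|x'-x\|^2.\tag{19}$$

*Proof.* First let $\Omega$ be $C$ or $D$. Let $q\in\Omega$ be nearest to $x+t(x'-x)$, and put $n=x+t(x'-x)-q\in N_\Omega(q)$. Apply (7) at $q$, with the test points $x,x'$ and weights $1-t,t$. Since $\|n\|\le t\|x'-x\|$, this gives
$$\|n\|^2\le\kappa\|n\|\big(\|n\|^2+t(1-t)\|x'-x\|^2\big)\le2\kappa t\|n\|\|x'-x\|^2.$$
This proves (18) for $C$ and $D$. The error bound (8) then gives it for $S$.

By (18), there is $x_t\in\Omega$ within $Kt\|x'-x\|^2$ of $x+t(x'-x)$. On $\Omega$, the function $\psi$ agrees with a finite weakly convex function. Hence
$$\psi(x_t)\le(1-t)\psi(x)+t\psi(x')+Kt\|x'-x\|^2.$$
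On the other hand, $\psi(x_t)\ge\psi(x)+\langle p,x_t-x\rangle-o(t)$. Combine the two bounds, divide by $t$ and let $t\to0$. ∎

**(i) The flow.** Consider implicit Euler iterates $Y_{k+1}\in\arg\min\{F+\|\cdot-Y_k\|_M^2/(2h)\}$ with $Y_0=x_0$. Because $F$ has a quadratic minorant, they are bounded on bounded time intervals (Ambrosio et al., 2008, Section 3.2). Lemma 9(ii) gives $\|Y_{k+1}-Y_k\|\le Kh$.

Along a subsequence, their linear interpolants converge locally uniformly to a curve $X$ in $S$, and their derivatives converge weakly. Inequality (19) with $p=-M(Y_{k+1}-Y_k)/h$ passes to the limit for a countable dense set of points $x'\in S$. It shows that $-M\dot X\in\partial F(X)$ almost everywhere. Uniqueness among locally Lipschitz solutions follows from (19) and Gronwall's inequality.

Fix $T$. For $kh\le T+1$, put
$$X_k=X(kh),\qquad\sigma_k=\|x_k-X_k\|+\|z_k-AX_k\|+\|u_k\|.$$
All constants below refer to fixed bounded neighborhoods of $X([0,T+1])$ and $AX([0,T+1])$. Applying Lemma 9(ii) to both updates gives
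$$\sigma_{k+1}\le K(\sigma_k+h)\qquad\text{whenever }\sigma_k\le1.\tag{20}$$

**(ii) A minimized energy.** Testing (11) at $y=X_k$ produces a curvature error of order $\|u_k\|\sigma_k^2$ per step, which is too large. We therefore use a test point closer to the iterate. For $\eta>0$ and $k\ge2$, set
$$W_k=\min_{y\in S}\big\{V_k(y)+\eta\|y-X_k\|_M^2\big\}.$$

In (ii)–(v), fix $2\le k\le T/h$ and assume that $h,\eta,\sigma_{k-1},\sigma_k,\sigma_{k+1}\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small constant. No constant depends on $\eta$. Let $y$ attain the minimum, and write
$$\Delta=\Delta_k,\qquad\varepsilon=h+\Delta+\|u_k\|,\qquad s=\|x_k-y\|,\qquad e=\|y-X_k\|.$$
Then $\varepsilon\le K\varepsilon_0$. Also $V_k(y)\le V_k(X_k)$ and $\|\nabla V_k(X_k)\|\le K\sigma_k$, so $e\le K\sigma_k\le1$.

Applying (19) to $g$ at $z_k$ and $z_{k-1}$ gives (12), so Lemma 10 applies. The same inequality gives
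$$\langle u_k,z_k-Ay\rangle\ge-Kh\|z_k-Ay\|-K\varepsilon\|z_k-Ay\|^2.$$
By (10), there is a constant $K_0$ such that
$$\mathcal W_k:=W_k+K_0h^2\ge\mu\big(s^2+\|z_k-Ay\|^2+\|u_k\|^2+\eta e^2\big).\tag{21}$$
In particular, $\eta\sigma_k^2\le K\mathcal W_k$.

**(iii) The multiplier along feasible directions.** Let $q\in S$ lie in the fixed neighborhood. Since $\|a_k\|\le K\varepsilon$, relations (9) and (19) give
$$b_k^f(q),\ b_k^g(q)\ge-K\varepsilon\big(\|x_k-q\|^2+\Delta^2\big).\tag{22}$$
Put $b=b_k^f+b_k^g$ and $B=\max\{b(y),0\}$. Since $\|a_k+A^Tu_k\|\le K\Delta$, we have
$$b(q)\le B+K(\Delta+h)\|q-y\|.$$
Moreover,
$$\langle u_k,A(y-q)\rangle=b(q)-b_k^f(q)-b_k^g(y)+h\big(g(Ay)-g(Aq)\big).$$
Together with (22), these relations give
$$\langle u_k,A(y-q)\rangle\le B+K(\Delta+h)\|q-y\|+K\varepsilon\big(s^2+\|q-y\|^2+\Delta^2\big).\tag{23}$$

**(iv) The test point is close to the iterate.** Let $\bar q\in S$ be nearest to $x_{k+1}$. By (8), $\|\bar q-x_{k+1}\|\le K\|r_k\|$. Hence $P_k(\bar q)\le K\Delta^2$ and $\|\bar q-y\|\le s+K\Delta$.

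Minimality of $y$ and (10) imply
$$\mu s^2\le P_k(y)\le K\Delta^2+\tfrac2\alpha\langle u_k,A(y-\bar q)\rangle+K\eta e\|\bar q-y\|+K\eta\|\bar q-y\|^2.$$
Insert (23), use Young's inequality, and absorb the small multiples of $s^2$. This gives
$$s^2\le K\big(B+\Delta^2+h^2+\eta^2e^2\big).\tag{24}$$

**(v) Moving the test point.** Let $\lambda=2/\alpha>1$. Let $y'$ minimize $F+\|\cdot-y\|_M^2/(2\lambda h)$, and put $v=(y'-y)/(\lambda h)$. Then $-Mv\in\partial F(y')$, and $\|v\|\le K$ by Lemma 9(ii). The point $y+hv$ lies on the segment $[y,y']$. By (18), there is $y_+\in S$ with $y_+=y+hv+O(h^2)$.

By (19), for $q\in S$ in the fixed neighborhood,
$$F(q)\ge F(y)-\langle Mv,q-y\rangle-K\|q-y\|^2-Kh.\tag{25}$$
Averaging (19) along the flow over $[kh,(k+1)h]$ gives the same inequality with $(y,v)$ replaced by $(X_k,v_k)$, where $v_k=(X_{k+1}-X_k)/h$. Take $q=X_k$ in (25), take $q=y$ in its counterpart, and add. We get $\langle M(v-v_k),y-X_k\rangle\le K(e^2+h)$, and therefore
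$$\|y_+-X_{k+1}\|_M^2\le\|y-X_k\|_M^2+Khe^2+Kh^2.\tag{26}$$

Next, $x_{k+1}=\bar q+O(\Delta)$ and $z_k=A\bar q+O(\Delta)$. Also $b(y)\ge B-K\varepsilon(s^2+\Delta^2)$ by (22). Thus (11) gives
$$V_{k+1}(y)-V_k(y)\le-\mu\Delta^2-2B-2h\big(F(\bar q)-F(y)\big)+Kh\Delta+K\varepsilon(s^2+\Delta^2).\tag{27}$$

Expand $V_{k+1}$ at $y$, using $w_{k+1}=A\bar q+u_k+O(\Delta)$ and $\frac2\alpha hv=y'-y$. Then apply (23) with $q=y'$:
$$\begin{aligned}
V_{k+1}(y_+)-V_{k+1}(y)&=-2h\langle Mv,\bar q-y\rangle+\langle u_k,A(y-y')\rangle+O(h\Delta+h^2)\\
&\le-2h\langle Mv,\bar q-y\rangle+B+K(h\Delta+h^2)+K\varepsilon(s^2+\Delta^2).
\end{aligned}\tag{28}$$

Use $y_+$ as a competitor in $W_{k+1}$. Add (27), (28) and $\eta$ times (26), and apply (25) with $q=\bar q$. The result is
$$W_{k+1}-W_k\le-\mu\Delta^2-B+K\varepsilon(s^2+\Delta^2)+K(h\Delta+h^2+h\eta e^2).$$
Now insert (24). For small $\varepsilon_0$, the negative terms absorb $K\varepsilon(B+\Delta^2)$. Young's inequality handles $h\Delta$ and $\Delta\eta^2e^2$, which leaves
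$$W_{k+1}-W_k\le K\big(h^2+h\eta e^2+\|u_k\|\eta^2e^2+\eta^4e^4\big).$$
Since $\eta^4e^4\le\eta(\eta e^2)^{3/2}$, the bound (21) yields
$$\mathcal W_{k+1}\le\Big(1+K_1h+K_1\eta\sqrt{\mathcal W_k}\Big)\mathcal W_k+K_1h^2.\tag{29}$$

**(vi) Induction.** We have $\sigma_0=0$, so (20) gives $\sigma_1,\sigma_2\le Kh$. After enlarging $K_1$, we also have $\mathcal W_2\le K_1h^2$. Set
$$\Lambda=K_1(T+1)e^{2K_1(T+1)},\qquad\eta=\sqrt{h/\Lambda}.$$
Whenever (21) holds and $\mathcal W_k\le\Lambda h$, we have $\eta\sqrt{\mathcal W_k}\le h$ and $\sigma_k\le K_2h^{1/4}$, where $K_2$ is independent of $h$ and $k$.

We show by induction that
$$\sigma_{k-1}\le K_2h^{1/4},\qquad\mathcal W_k\le K_1kh^2e^{2K_1kh}.$$
This holds at $k=2$. Suppose that it holds at some $k\le T/h$. For small $h$, (20) gives $\sigma_k,\sigma_{k+1}\le\varepsilon_0$, so (ii)–(v) apply. Since $\mathcal W_k\le\Lambda h$, we obtain $\sigma_k\le K_2h^{1/4}$, and (29) becomes
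$$\mathcal W_{k+1}\le(1+2K_1h)\mathcal W_k+K_1h^2.$$
This gives both bounds at $k+1$ and proves the theorem. ∎

### C.2. Proof of Theorem 8

**(a)** Let $d=m=3$, $A=I$, $\ell=0$ and $G=(c-1)I$, with any $c>(2+\alpha)/4$. Define
$$\psi(p,q)=(p-q)^2\,\frac{(p+q)^2+q^2}{p^2+q^2},\qquad\psi(0,0)=0.$$
This function is homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz. Let $D$ be its graph and $C=\mathbb R^2\times\{0\}$. Take $f_0(p,q,r)=-p$, $g_0=0$ and $\omega_0=0$.

Since $\psi\ge\mu(p-q)^2$, the set $S$ is the line spanned by $(1,1,0)$, and the error bound holds with exponent $1/2$. The solution of (3) is
$$X(t)=\frac{t}{2(c-1+1/\alpha)}\,(1,1,0).$$

Let $\Pi$ be the plane $\{q=0\}$. A direct calculation gives $\partial_q\psi(p,0)=0$, so $(0,1,0)$ is tangent to $D$ along $D\cap\Pi$.

Let $w\in\Pi$ with $\|w\|<1/(2\kappa)$, where $\kappa$ is the constant in (7) for $D$. Let $z$ be a nearest point to $w$ on the curve $D\cap\Pi$. Then $w-z$ is orthogonal to that curve and to $(0,1,0)$, so $w-z\in N_D(z)$. Also $\|w-z\|\le\|w\|$. By (7), $z$ is the unique nearest point to $w$ in all of $D$.

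The $x$-update preserves $\Pi$ as well. Hence $x_k,z_k,u_k$ remain in $\Pi$ as long as $\|w_k\|<1/(2\kappa)$. If $\omega_{\lfloor\rho t\rfloor}$ converged uniformly to $(X,X,0)$, this bound would hold on a short time interval. That would force $X(t)\in\Pi$ for small $t>0$, which is false.

**(b)** Let $d=m=2$, $A=I$, $\alpha=1$, $G=0$ and $\ell=g_0=0$. Let $C=D$ be the unit circle and $f_0(x)=\langle p,x\rangle$. Assumption 5 holds. Start from a point $z_0=x_0\in C$ that is not parallel to $p\neq0$, with $u_0=\nu x_0$ and $0<|\nu|<1$.

While $\|w_k\|$ stays in a compact subset of $(0,2)$, we have $z_k=w_k/\|w_k\|$, and $x_{k+1}$ is the normalization of $(2-\|w_k\|)z_k-hp$. Therefore
$$w_{k+1}=w_k-h\,\frac{p-\langle p,z_k\rangle z_k}{2-\|w_k\|}+O(h^2).$$
This is a consistent Euler scheme for a smooth differential equation that preserves $\|w\|=1+\nu$. Consequently $x_{\lfloor\rho t\rfloor}$ converges to the solution of
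$$(1-\nu^2)\dot X=-\big(p-\langle p,X\rangle X\big).$$
Inclusion (3) is the same equation without the factor $1-\nu^2$. Since $\dot X(0)\ne0$, the limit does not solve (3). ∎
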